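# Mapping Colored Input Noise to Escape Noise with Optimal Memory: Integrate-and-Fire Neurons with Bounded Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** An escape-noise model replaces the noisy input of a neuron by a hazard rate computed from deterministic variables. For the leaky integrate-and-fire neuron with Ornstein–Uhlenbeck input noise, the known maps of this kind, including Schwalger's level-crossing map, come without error bounds. We determine the best possible accuracy. We fix the neuron parameters, start the noise of each interspike interval in its stationary law, and admit every stimulus with values in a fixed bounded interval. Among models with $n$ auxiliary variables that depend continuously on the stimulus, the least worst-case error of the interspike-interval density, uniformly in time, is $(1+o(1))\Delta_*/(2n)$. The constant $\Delta_*$ is a maximal probability flux at threshold. This accuracy is reached by a bank of clamped leaky integrators together with a compressed record of the earlier voltage. A continuous link function has worst-case error at least $\Delta_*/2$ for every $n$. We also prove polynomial lower bounds in the $L^1$ and Kolmogorov–Smirnov distances. All lower bounds use rapidly switching stimuli.

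**Keywords:** Integrate-and-fire neuron · Colored noise · Escape noise · First-passage-time density · Hazard rate

## 1 Introduction

The predicted response of a neuronal population to a changing stimulus depends on how noise is modeled. Biophysical descriptions put the noise into the input current and produce a spike when the voltage meets a threshold. Escape-noise models keep the voltage deterministic and draw spikes from a hazard rate [1]. The second description gives explicit likelihoods and tractable population equations, even for finite populations [2]. One would therefore like to translate the first description into the second.

Such a translation is given by a link function. It expresses the hazard rate through the noiseless voltage, its speed, the time since the last spike and possibly some auxiliary variables. Link functions were proposed by Plesser and Gerstner [3] for white noise and by Chizhov and Graham [4] for colored noise. Schwalger [5] asked for one that matches the interspike-interval (ISI) density at all times and for an arbitrary stimulus. For Ornstein–Uhlenbeck noise he derived a link function with one auxiliary variable from the correlations of level crossings, and tested it by simulation. Related work treats stationary situations: hazard approximations [6], mean first-passage times [7] and the variance of crossing counts [8]. We know of no map for colored noise and time-dependent stimuli with a proved error bound, and of no bound on what such a map can achieve.

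In this paper we solve the problem of [5] for stimuli in a bounded range. We construct maps with $n$ auxiliary variables whose uniform error is of order $1/n$. We then show that neither this rate nor its constant can be improved by any model whose variables depend continuously on the stimulus.

Section 2 defines the models. Section 3 studies the density of surviving trajectories at threshold. Section 4 states the main theorems and constructs the map, and Sec. 5 applies it to the population activity. The Appendix contains the supporting estimates and the proofs of the lower bounds.

## 2 The neuron model and the mapping problem

We measure time in units of the membrane time constant and place $t=0$ at the end of the refractory period. The leaky integrate-and-fire neuron obeys
$$\dot V=-V+\mu(t)+y,\qquad \tau_s\dot y=-y+\sqrt{2\tau_s}\,\sigma\,\xi(t),\tag{1}$$
where $\xi$ is Gaussian white noise and $\tau_s,\sigma>0$. As in [5], $V(0)=V_R<V_T$ and $y(0)\sim\mathcal N(0,\sigma^2)$. Let $P(t)$ be the density of the first-passage time to $V_T$, and $S(t)$ the survival probability. Up to the refractory shift, $P$ is the ISI density.

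Fix $\mu_-<\mu_+$. A stimulus $\mu$ is *admissible* if it is measurable with values in $[\mu_-,\mu_+]$. Constants $c,C>0$ may depend on the fixed parameters, but never on the stimulus.

The noiseless voltage solves $\dot u=-u+\mu$ with $u(0)=V_R$. Let $V$ evolve without reset, and put $x=V-u$, $b=V_T-u$ and $a=V_T-\mu$. Then
$$\dot x=-x+y,\qquad \dot b=-b+a,\qquad x(0)=0<b(0),\tag{2}$$
and the neuron fires when $x$ meets the moving barrier $b$. The function $a$ takes values in an interval $J=[a_-,a_+]$, where $a_-$ corresponds to the strongest drive. Both $a$ and $b$ are functions of $(u,\dot u)$. There is a constant $L$ with $|b|,|\dot b|\le L$, and on any bounded time interval the admissible barriers form a compact set in the uniform norm.

An *$n$-variable escape-noise model* assigns to each admissible stimulus a path $z(t)\in\mathbb R^n$, with $z(0)$ fixed, such that:

- **(M1)** For $s<t$, the value $z(t)$ is determined by $s,t,u(s),z(s)$ and the stimulus on $[s,t]$.
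- **(M2)** The value $z(t)$ is continuous in $(t,\mu)$, where stimuli carry the $L^1_{\rm loc}$ topology.

Its hazard rate, survival probability and ISI density are
$$\hat\lambda(t)=\Psi\bigl(u(t),\dot u(t),z(t),t\bigr),\qquad \hat S(t)=e^{-\int_0^t\hat\lambda},\qquad \hat P=\hat\lambda\hat S .$$
The link function $\Psi\ge0$ is arbitrary, provided that $\hat\lambda$ is locally integrable. The best accuracy available with $n$ variables is
$$E_n=\inf_{\text{models}}\ \sup_{\mu}\ \|\hat P-P\|_{L^\infty(0,\infty)} .$$

## 3 First-passage theory for a moving barrier

### 3.1 Flux representation of the first-passage-time density

Let $p_t$ be the density of $x(t)$, and define a finite measure on paths by
$$\mathbb Q_t[F]=p_t(b(t))\;\mathbb E[F\mid x(t)=b(t)].$$
The conditioned path is realized by Gaussian regression:
$$x^{(t)}(r)=x(r)+\bigl(b(t)-x(t)\bigr)\frac{\operatorname{Cov}(x(r),x(t))}{\operatorname{Var}x(t)}.\tag{3}$$
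Let $\mathcal S_r$ be the event that $x<b$ on $[0,r)$, which is the sure event if $r\le0$. For $d\ge0$ define
$$\rho_t^d(v)\,dv=\mathbb Q_t\bigl(y(t)\in dv,\ \mathcal S_{t-d}\bigr),\qquad \rho_t=\rho_t^0 .$$
Thus $\rho_t$ is the density of survivors at threshold, and $\rho_t^d$ ignores crossings during the last $d$ time units. It increases with $d$.

The first lemma is a form of the Durbin–Rychlik formula [9,10]. Lemmas 1–4 are proved in Appendix A.

**Lemma 1.** For almost every $t$, $\;P(t)=\int (v-a(t))_+\,\rho_t(v)\,dv$.

The constant in our main theorem is
$$\Delta_*=\sup_{t>0,\ \mu}\Delta(t,\mu),\qquad \Delta(t,\mu)=\int_J(v-a_-)\rho_t(v)\,dv.\tag{4}$$
Here $\Delta(t,\mu)$ is the flux, under the strongest drive, of those survivors whose direction of motion the stimulus could reverse.

We use two standard Gaussian estimates. Let $K\ge2$ and $t\in[1/K,K]$.

- **(G1)** The variance of $x(t)$ is of order $\min(t,1)^2$, and the covariance determinant of $(x(t),y(t))$ is of order $\min(t,1)^3$. Hence the mass of $\mathbb Q_t$ and the $\mathbb Q_t$-density of $y(t)$ are at most $CK^C$. Since $b(0)>0$, this density and $\mathbb Q_t[1+|y(t)|]$ are also $O(e^{-c/t^2})$ as $t\to0$.
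- **(G2)** Let $H$ be the sum of the $2/5$-Hölder norms of $y$ and $\dot x$ on $[0,t]$, supremum norms included. Fernique's theorem [11] on unit intervals and Eq. (3) give $\mathbb Q_t(H>CK^C\beta)\le CK^Ce^{-\beta^2}$ for $\beta\ge1$.

### 3.2 The cutoff produced by the recent stimulus

Write $g=b-x$ for the gap, and define
$$\langle f\rangle_{t,s}=\frac{\int_0^se^{-r}f(t-r)\,dr}{1-e^{-s}},\qquad w(t,d)=\sup_{0<s\le d}\langle a\rangle_{t,s}.$$
If $g(t)=0$, integrating Eq. (2) backwards gives
$$\frac{g(t-s)}{e^s-1}=\langle y\rangle_{t,s}-\langle a\rangle_{t,s}.\tag{5}$$
For $0<d\le t$ it follows that
$$\begin{aligned}y(t)>w(t,d)+Hd^{2/5}&\ \Longrightarrow\ g>0\text{ on }[t-d,t),\\ y(t)<w(t,d)-Hd^{2/5}&\ \Longrightarrow\ g<0\text{ somewhere in }[t-d,t).\end{aligned}\tag{6}$$
The recent stimulus therefore removes from the threshold all trajectories whose noise lies below the *cutoff* $w$. However short a pulse is, it can change the cutoff by an amount of order one.

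### 3.3 Bounds on the density at threshold

**Lemma 2.**

(a) For $0<d\le1$, $\rho^d_t(v)$ is continuous in $(t,v,b)$ and at most $Ce^{-ct}$. Moreover, $S(t),P(t)\le Ce^{-ct}$.

(b) For each $K\ge2$ there is $c_K>0$ with the following property. Suppose that $t\in[2/K,K]$, $|v|\le K$, $0\le d<1/K$, and $v\ge\langle a\rangle_{t,s}+1/K$ for all $s\in(d,1/K]$. Then $\rho_t^d(v)\ge c_K$.

Taking $a\equiv a_-$ in (b), and using (a), gives $0<\Delta_*<\infty$. Taking $v\in[a_++1,a_++2]$ shows that $P$ has a positive lower bound on each compact subinterval of $(0,\infty)$, uniformly in the stimulus.

The next lemma is a quantitative version of the absence of tangencies, cf. [12].

**Lemma 3.** Let $t\in[1/K,K]$, $0\le d<t$ and $M=\inf_{0<r<t-d}\,g(r)/(r(t-r))$. Then $\mathbb Q_t(|M|\le\delta)\le CK^C\delta$ for all $\delta>0$.

Call a pair $(t,\mu)$ *settled* if $a=a_-$ on some interval $[t-\delta,t]$ with $\delta>0$.

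**Lemma 4.** The supremum in Eq. (4) may be restricted to settled pairs, and
$$\lim_{d\downarrow0}\ \sup_{t,\mu}\int_J(v-a_-)\rho_t^d(v)\,dv=\Delta_* .$$

### 3.4 Compression of the earlier barrier

Put $\Lambda=\log^2n$ and $\epsilon_n=n^{-21/20}$. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. A differential equation is *clamped* if its right-hand side is replaced by its positive part whenever the variable equals zero.

**Proposition 5.** For large $n$ there are $O(n^{9/10}\log n)$ variables that obey clamped differential equations and satisfy (M1) and (M2), with the following property. For $t\in[1/\Lambda,\Lambda]$ they determine, together with $u$ and $t$, a density $\tilde\rho_t\ge0$ such that
$$\int(1+|v|)\,\bigl|\tilde\rho_t(v)-\rho_t^{d(t)}(v)\bigr|\,dv\lesssim\epsilon_n,\qquad 0<d(t)\le n^{-8}.\tag{7}$$
For fixed $t$, the integrals of $\tilde\rho_t(v)$ and $v\tilde\rho_t(v)$ over an interval are continuous in the stimulus and in the endpoints.

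The proof is in Appendix B. Thus $o(n)$ variables describe all but the most recent past with error $o(1/n)$. The remaining variables will track the cutoff.

## 4 Mapping colored input noise to escape noise

### 4.1 Optimal accuracy

**Theorem 1.** Consider the neuron (1) with fixed parameters and admissible stimuli.

(a) For every $n\ge0$, $E_n\ge\dfrac{\Delta_*}{2(n+2)}$. Moreover,
$$\lim_{n\to\infty}nE_n=\frac{\Delta_*}{2}.$$
The limit is unchanged if the auxiliary variables must obey ordinary or clamped differential equations with time-dependent coefficients.

(b) If $\Psi$ is continuous at all arguments that the model can reach at positive times, then $\sup_\mu\|\hat P-P\|_\infty\ge\Delta_*/2$, whatever the value of $n$.

Uniform accuracy $\epsilon$ therefore takes $(1+o(1))\Delta_*/(2\epsilon)$ variables. Polynomially many variables are also needed in weaker distances.

**Theorem 2.** In the same setting, every $n$-variable model satisfies
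$$\sup_\mu\|\hat P-P\|_{L^1}\ge c\,(n+1)^{-2},\qquad \sup_\mu\|\hat S-S\|_\infty\ge c\,(n+1)^{-9}.$$
For the models of Sec. 4.2, both quantities are $O(1/n)$.

We prove the upper bounds now and the lower bounds in Appendix C.

### 4.2 Link function

Fix $\kappa>0$. In Secs. 4.2 and 4.3, constants may depend on $\kappa$ but not on $n$.

**Levels.** By Lemma 4, choose $d_*\in(0,1]$ such that $\int_J(v-a_-)\rho_t^{d_*}\,dv\le\Delta_*+\kappa$ for all $t$ and $\mu$. We approximate the integrand using linear filters, following Boyd and Chua [13]. Let
$$\dot q_i=-iq_i+b,\qquad q_i(0)=0,\qquad i=1,2,\dots$$
Together with $t$, the values $q_i(t)$ determine $b$ on $[0,t]$. By Lemma 2(a) and compactness, the integrand is therefore a continuous function of $(t,v,q_1,q_2,\dots)$ on bounded time intervals. By the Stone–Weierstrass theorem, it is uniformly approximated there by polynomials in finitely many of these arguments. For large $t$ it is uniformly small.

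Multiply such a polynomial by a Lipschitz function of $t$ that switches it off at large times, and add $2\kappa$. This gives a function $\pi_t(v)$ of $t$, $v$ and finitely many filters with
$$(v-a_-)\rho_t^{d_*}(v)+\kappa\le\pi_t(v)\le(v-a_-)\rho_t^{d_*}(v)+3\kappa,\qquad v\in J,\ t\ge0.\tag{8}$$

Reserve variables for these filters and for Proposition 5, and one further variable $z_0$. This leaves $N=n-o(n)$ variables.

Divide $J$ into consecutive cells $J_1(t),\dots,J_N(t)$ of equal $\pi_t$-mass. Let $v_j(t)$ split $J_j(t)$ into two half-cells of equal mass. The function $\pi_t$ is bounded, at least $\kappa$, and Lipschitz in $t$. Hence the cells have length $O(1/N)$, we have $v_1-a_-\ge c/N$, and the levels $v_j$ are Lipschitz in $t$ uniformly in $j$ and $n$.

**Fast variables.** With $k=n^6$, let
$$\dot z_j=-kz_j+a(t)-v_j(t)\quad\text{(clamped)},\qquad z_j(0)=0,\qquad 1\le j\le N.\tag{9}$$
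Skorokhod's reflection formula gives
$$z_j(t)=\max_{0\le s\le t}\int_0^se^{-kr}(a-v_j)(t-r)\,dr.\tag{10}$$
Similar banks of clamped elements are used to model hysteresis [14].

**Hazard rate.** Let $\nu_t(dv)=(v-a_-)\tilde\rho_t(v)\,dv$ on $J$. For $t\in[1/\Lambda,\Lambda]$ define
$$\tilde P(t)=\int_{a_+}^\infty(v-a)\tilde\rho_t(v)\,dv+\sum_{j=1}^N\nu_t(J_j)\,\frac{(v_j-a)_+}{v_j-a_-}\,\mathbb 1\{z_j=0\},\tag{11}$$
and put $\tilde P=0$ at other times. With a constant $T$ chosen below, set
$$P^\circ=\tilde P-\frac\kappa n\mathbb 1_{[1,T]}(t),\qquad \dot z_0=-P^\circ,\quad z_0(0)=1,\qquad 
\Psi=\begin{cases}P^\circ/z_0,&t\le\Lambda,\\ 1/n,&t>\Lambda.\end{cases}\tag{12}$$
The small subtraction keeps $z_0$ positive. At unreachable states we put $\Psi=0$.

### 4.3 Error of the map

Let $t\in[1/\Lambda,\Lambda]$. By (G2) we may restrict attention to paths with $H\lesssim1$, since the others contribute $O(n^{-2})$ to $\mathbb Q_t[1+|y(t)|]$.

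**The fast variables locate the cutoff.** By Eq. (10), $z_1\ge\dots\ge z_N$. So there is $i\in\{0,\dots,N\}$ such that, for $1\le j\le N$, $z_j(t)=0$ exactly when $j>i$. Put $v_0=a_-$, $v_{N+1}=a_+$, $d_0=n^{-8}$ and $d_1=n^{-5}$. We claim that
$$w(t,d_0)\le v_{i+1}+Cn^{-2},\qquad w(t,d_1)\ge v_i-Cn^{-2}.\tag{13}$$
The first inequality is trivial for $i=N$, and the second for $i=0$. For the other cases, let $A_k(s)$ be the average of $a(t-r)$ over $r\in[0,s]$ with weight $e^{-kr}$.

- Since $z_{i+1}(t)=0$, Eq. (10) gives $A_k(s)\le v_{i+1}(t)+Cd_0$ for $s\le d_0$. For these $s$ we also have $|A_k(s)-\langle a\rangle_{t,s}|\le Ckd_0=Cn^{-2}$. This proves the first inequality.
- Since $z_i(t)>0$, some integral in Eq. (10) is positive. Truncating it at $d_1$ if necessary yields $s\le d_1$ with $A_k(s)\ge v_i(t)-Cd_1-Ce^{-n}$. Because $e^{-(k-1)r}$ is decreasing, $A_k(s)$ is a mixture of the averages $\langle a\rangle_{t,s'}$ with $s'\le s$. Hence $A_k(s)\le w(t,d_1)$, which proves the second inequality.

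By Eq. (13) we can choose $w\in[v_i,v_{i+1}]$ with
$$w(t,d_0)-Cn^{-2}\le w\le w(t,d_1)+Cn^{-2}.$$
Apply the first line of Eq. (6) with $d_0$ and the second with $d_1$. The events $\mathcal S_t$ and $\mathcal S_{t-d(t)}\cap\{y(t)>w\}$ then differ only where $|y(t)-w|\lesssim n^{-2}$. Lemma 1, (G1) and Eq. (7) give
$$\Bigl|P(t)-\int_w^\infty(v-a)_+\tilde\rho_t(v)\,dv\Bigr|\lesssim\epsilon_n.\tag{14}$$

**Quadrature error.** The part of this integral that lies over $J$ is $\int f\,d\nu_t$, where
$$f(v)=\mathbb 1\{v>w\}\,\frac{(v-a)_+}{v-a_-}.$$
If $w=v_{i+1}$, we use $v\ge w$ in the indicator. The sum in Eq. (11) is then exactly $\sum_j\nu_t(J_j)f(v_j)$.

On any half-line, the measures $\nu_t$ and $\sum_j\nu_t(J_j)\delta_{v_j}$ differ by at most the largest $\nu_t$-mass of a half-cell. The function $f$ is nondecreasing with values in $[0,1]$, so the same bound holds for its two integrals.

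By Eq. (7), the mass of a half-cell is at most the integral of $(v-a_-)\rho_t^{d_*}$ over it, plus $C\Lambda^C\epsilon_n$. We bound this integral once by Eq. (8) and once by Lemma 2(a):
$$|\tilde P(t)-P(t)|\le\min\Bigl\{\frac{\Delta_*+(1+3|J|)\kappa}{2N},\ \frac{Ce^{-ct}}N\Bigr\}+C\Lambda^C\epsilon_n.\tag{15}$$
Outside $[1/\Lambda,\Lambda]$, both $P$ and its integral are $O(n^{-2})$ by (G1) and Lemma 2(a). Consequently $\|\tilde P-P\|_{L^1}\le C_1/n$ for some constant $C_1$.

**Normalization.** Take $T=2+C_1/\kappa$. Since $\int P=1$, we have $\kappa/n\le1-\int P^\circ\le C/n$. Since $P$ is bounded below on $[1,T]$, we also have $P^\circ\ge0$ for large $n$. Thus $z_0>0$, and Eq. (12) gives $\hat S=z_0$ and $\hat P=P^\circ$ up to time $\Lambda$. Afterwards $\hat P\le C/n^2$, with total mass $O(1/n)$.

**Conditions (M1) and (M2).** The system of equations is triangular and has a unique solution, so (M1) holds. For fixed $n$, all variables are Lipschitz in time uniformly in the stimulus. It remains to check continuity in the stimulus, which is clear for all variables except $z_0$. For $z_0$, note that
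$$(v_j-a)_+\mathbb 1\{z_j=0\}=\dot z_j+kz_j-a+v_j\quad\text{a.e.}$$
When stimuli converge in $L^1_{\rm loc}$, these bounded functions converge weakly, because their primitives converge. Their coefficients in Eq. (11) converge boundedly and pointwise by Proposition 5. The first term of Eq. (11) converges in $L^1$. Hence $z_0(t)$ converges.

We have proved the $O(1/n)$ bounds of Theorem 2, and also
$$\limsup_{n\to\infty} nE_n\le\tfrac12\bigl(\Delta_*+(1+3|J|)\kappa\bigr)+\kappa.$$
Letting $\kappa\to0$ gives the upper bound in Theorem 1(a). ∎

## 5 Population activity

In the renewal description used in [5], a population that fired at time $t_0$ has activity
$$A(t)=P(t|t_0)+\int_{t_0}^tP(t|\hat t)A(\hat t)\,d\hat t,$$
where $P(\cdot|\hat t)$ is the ISI density after a spike at $\hat t$. Let $\hat A$ solve the same equation with the density $\hat P$ of Sec. 4.2.

Time shifts preserve admissibility, so the two kernels are bounded and differ by $O(1/n)$. Gronwall's inequality first bounds $A$ and $\hat A$ on a bounded time interval. On that interval we then have
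$$|\hat A(t)-A(t)|\le \frac Cn+C\int_{t_0}^t|\hat A-A|\quad\text{a.e.}$$
A second application gives $|\hat A-A|=O(1/n)$ there, uniformly over admissible stimuli. This controls the error of the noise mapping. It does not control the error of the renewal assumption itself.

## 6 Discussion

We have shown that, for stimuli in a bounded range, escape noise can reproduce the ISI density of a colored-noise neuron to any accuracy. We have also found the asymptotically minimal number of variables in the uniform norm.

Colored noise leaves a positive density at threshold, which is known to permit instantaneous rate responses [15]. The same density makes the cutoff $w$ visible in the firing probability. Pulses on separated time scales store independent cutoffs, and a subsequent strong drive reads them out one after another. This is the source of the $1/n$ law.

The link functions of Chizhov and Graham [4] and Schwalger [5] are continuous, in the case of Schwalger's second-order map as long as its denominator stays positive. By Theorem 1(b), adding variables to such maps cannot give uniform convergence while the link function remains continuous. This is consistent with their good performance in the simulations of [5], because our lower bounds use very fast switches.

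The theorems count variables, not arithmetic operations. Evaluating $\tilde\rho_t$ requires a Gaussian expectation, and we claim no gain in speed over [4,5]. The polynomial behind Eq. (8) is needed only for the sharp constant: a large constant $\pi_t$ gives equally spaced levels and the same order $1/n$. The exact rates in the two distances of Theorem 2 remain open.

## Appendix A: Density of survivors at threshold

On $[0,t]$, every smooth $\phi$ with $\phi(0)=0$ belongs to the Cameron–Martin space of $x$. With $\psi=\dot\phi+\phi$, its norm is given by
$$\|\phi\|^2=\frac{\psi(0)^2}{\sigma^2}+\frac1{2\tau_s\sigma^2}\int_0^t(\tau_s\dot\psi+\psi)^2 .$$
We write $(\phi,x)$ for the associated centered Gaussian variable, whose covariance with $x(r)$ is $\phi(r)$ [11].

### A.1 Proof of Lemma 1

Write $x=x^\perp+\zeta\phi$, where $\zeta=y(0)/\sigma$ is standard normal and independent of $x^\perp$. Here $\phi(r)=\sigma\int_0^re^{-(r-s)-s/\tau_s}ds>0$ for $r>0$.

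The function $G=(b-x^\perp)/\phi$ is locally Lipschitz on $(0,\infty)$ and tends to $+\infty$ at $0$. Survival through time $t$ means $\zeta<\underline G(t)$, where $\underline G(t)=\min_{(0,t]}G$. For almost every $t$, the derivative of $\underline G$ equals $-(-\dot G(t))_+$ if $G(t)$ is a strict record minimum, and zero otherwise.

Let $\varphi$ be the standard normal density. Tonelli's theorem gives
$$P(t)=\mathbb E\bigl[\varphi(G(t))\,(-\dot G(t))_+\,\mathbb 1\{G(t)<G(r)\text{ for all }r<t\}\bigr].$$
Given $x^\perp$, the density of $x(t)$ at $b(t)$ is $\varphi(G(t))/\phi(t)$. When $\zeta=G(t)$, the indicator is that of $\mathcal S_t$, and $-\dot G(t)=(y(t)-a(t))/\phi(t)$. This is the stated formula. ∎

### A.2 Proof of Lemma 2

(a) Let $Z=(x,y)$, and let $\Gamma_d$ be its transition density over time $d$, which is bounded and continuous. For $t\ge d$,
$$\rho_t^d(v)=\mathbb E\bigl[\mathbb 1_{\mathcal S_{t-d}}\,\Gamma_d(Z(t-d);b(t),v)\bigr].$$
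By the decomposition in A.1, $\min_{[0,t-d]}g\ne0$ almost surely. Dominated convergence therefore gives continuity. For $t\le d$, $\rho_t^d$ is the free Gaussian density, which is controlled by (G1).

For $t\ge1$ the same formula gives $\rho_t^d\le\rho_t^1\le CS(t-1)$ and
$$P(t)\le C\,\mathbb E\bigl[\mathbb 1_{\mathcal S_{t-1}}(1+|Z(t-1)|)\bigr]\le CS(t-1)^{1/2}.$$
It remains to bound $S$. Correlations decay exponentially, so the covariance matrix of $(Z(1),\dots,Z(K))$ has operator norm bounded in $K$. Thus $\mathbb E\exp(c\sum_{j\le K}|Z(j)|^2)\le e^{CK}$. Outside an event of probability $e^{-K}$, at most $K/4$ of these points therefore lie outside a fixed large ball. At least $K/2-1$ of the intervals $[j,j+1]$ then have both end states in the ball.

Given all the $Z(j)$, the values $x(j+\frac12)$ are independent nondegenerate Gaussians. On each of those intervals, the value exceeds $L$ with probability bounded below. Hence $S(K)\le Ce^{-cK}$.

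(b) Condition on $Z(t)=(b(t),v)$. Consider the event that $|y-v|<1/K$ on $[t-1/K,t]$ and $x<b$ on $[0,t-1/K]$. By Eq. (5) it implies $\mathcal S_{t-d}$.

This event is open in $C^1$. It is also nonempty: take $y\equiv v$ on the last stretch, so that $g(t-1/K)>0$, and continue backwards below $b$ to $x(0)=0$. The conditional law has full support among $C^1$ paths with the prescribed end values, so the event has positive probability.

That probability is lower semicontinuous in $(t,v,b)$. It is therefore bounded below on the compact set defined by $t\in[2/K,K]$, $|v|\le K$ and $v\ge\langle a\rangle_{t,1/K}+1/K$. The free density at $(b(t),v)$ is bounded below there as well. ∎

### A.3 Proof of Lemma 3

Take $\phi(r)=r(t-r)$, so that $\|\phi\|\le CK^C$, and put $\zeta=(\phi,x)/\|\phi\|$. This standard normal variable is independent of $x^\perp=x-\zeta\phi/\|\phi\|$. Since $x^\perp(t)=x(t)$, both properties persist after conditioning on $x(t)$.

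Now $M$ equals a function of $x^\perp$ minus $\zeta/\|\phi\|$. Its conditional density is therefore at most $\|\phi\|$, and (G1) completes the proof. ∎

### A.4 Proof of Lemma 4

Let $\Delta'$ be the supremum over settled pairs. Since $\rho_t\le\rho_t^d$, it suffices to show that the limit in the lemma is at most $\Delta'$. By (G1) and Lemma 2(a), the integral is uniformly small for $t\notin[1/K,K]$ when $K$ is large. So fix $K$, and let $t\in[1/K,K]$ and $d<1/K$.

Replace $a$ by $a_-$ on $[t-d,t]$, and mark the new quantities with a prime. Then $\delta=b(t)-b'(t)$ lies in $[0,|J|d]$. Put
$$F=(y(t)-a_-)\,\mathbb 1_J(y(t))\,\mathbb 1_{\mathcal S_{t-d}},\qquad \phi(r)=e^{t-r}\sin\frac{\pi r}{2t}.$$
The shift $x\mapsto x-\delta\phi$ lowers the path, moves its endpoint from $b(t)$ to $b'(t)$, and leaves $y(t)$ unchanged. The Cameron–Martin formula gives
$$\mathbb Q_t[F]\le\mathbb Q_t[F(x-\delta\phi)]=\mathbb Q_t'\bigl[F\,e^{-\delta(\phi,x)-\delta^2\|\phi\|^2/2}\bigr]\le\mathbb Q'_t[F]+O_K(d).$$
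For the new stimulus, $w(t,d)=a_-$. By Eq. (6), a path that survives until $t-d$ but not until $t$ has $F\le Hd^{2/5}$. Hence $\mathbb Q'_t[F]\le\Delta'+O_K(d^{2/5})$. ∎

## Appendix B: The compressed barrier

We prove Proposition 5. The construction combines Dudley's approximation of convex sets [16] with the merging of summaries [17] and the age-dependent block sizes [18] used in streaming algorithms.

Let $h=n^{-10}$ and $R=\lceil n^{3/4}\rceil$, and let $m$ be a power of two in $[n^{3/20},2n^{3/20})$. A *block* is an interval $I=[j\ell,(j+1)\ell]$ with integers $i,j\ge0$ and length $\ell=2^ih\le1$. Its *age* at time $t$ is $t-\max I$.

### B.1 Encoding a block

For a bounded function $f$ on $I$, let $\check f$ be its greatest convex minorant. Let $\omega$ run over a grid of spacing $\ell/m$ that covers the $L\ell$-neighborhood of $I$. The grid has $O(m)$ points. Define an encoder and a decoder by
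$$(\mathcal Ef)_\omega=\inf_{r\in I}\Bigl[\check f(r)+\frac{(r-\omega)^2}{2\ell}\Bigr],\qquad (\mathcal DX)(r)=\max_\omega\Bigl[X_\omega-\frac{(r-\omega)^2}{2\ell}\Bigr].$$
Both maps are 1-Lipschitz in the supremum norms. If $f$ is $L$-Lipschitz, then
$$\check f-\frac{\ell}{2m^2}\le\mathcal D\mathcal Ef\le\check f.\tag{16}$$
The upper bound is immediate. For the lower bound at $r_0$, take a supporting line of $\check f$ with slope $p\in[-L,L]$, and a grid point $\omega=r_0+p\ell+\delta$ with $|\delta|\le\ell/m$. Replacing $\check f$ by this line gives $(\mathcal Ef)_\omega\ge\check f(r_0)+p^2\ell/2+p\delta$. Subtracting $(p\ell+\delta)^2/(2\ell)$ leaves $\check f(r_0)-\delta^2/(2\ell)$, as required.

For a block of length $h$, we store the mean of $b$ and call this constant $\tilde b_I$. For a longer block, we concatenate the functions $\tilde b$ of its two halves, store $\mathcal E$ of the result, and let $\tilde b_I$ be the decoded function.

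Let $\check b_I$ be the convex minorant of $b$ on $I$. Taking convex minorants first on the two halves does not change it. Induction with Eq. (16) therefore gives
$$\|\tilde b_I-\check b_I\|_\infty\le Lh+\ell/m^2.\tag{17}$$

### B.2 Differential equations for the stored numbers

Let $C_0$ bound the absolute values of all stored numbers. Each number $X$ is held as $X+C_0$ in a clamped variable that starts at zero and goes through three phases.

1. *Writing.* For a block of length $h$, the variable grows at rate $(b+C_0)/h$ during the block. For a longer block, it grows at rate $(X+C_0)/\ell$ while the age lies in $[\ell,2\ell]$. During that time the variables of both halves are complete and constant, and $X$ is a Lipschitz function of them.
2. *Holding.* The variable then stays constant until age $3R\ell$.
3. *Erasing.* It decreases at rate $2C_0/\ell$ for a time $\ell$. It ends at zero and can be reused.

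There are $O(\log n)$ block lengths, and $O(R)$ blocks of each length are in use at any time. This requires $O(Rm\log n)=O(n^{9/10}\log n)$ variables. They are Lipschitz in $t$ and in $b$, and they satisfy (M1) and (M2).

### B.3 Accuracy

Among the blocks with $\ell\ge m^2h$ and age at least $R\ell$, call the maximal ones *tiles*. They depend only on $t$ and partition $[0,t-d(t)]$, where $0<d(t)\le(R+1)m^2h\le n^{-8}$. By maximality, a tile has age below $(2R+1)\ell$, so its numbers are being held.

Let $\tilde{\mathcal S}$ be the event that $x<\tilde b_I$ on every tile $I$, and define
$$\tilde\rho_t(v)\,dv=\mathbb Q_t\bigl(y(t)\in dv,\ \tilde{\mathcal S}\bigr).$$

As in Sec. 4.3, we may assume $H\lesssim1$. On a tile, $x$ is within $H\ell^{7/5}$ of an affine function $l$, and $\min_I(b-l)=\min_I(\check b_I-l)$. Using Eq. (17) and $\ell\le\Lambda/R$, we obtain
$$\Bigl|\min_I(\tilde b_I-x)-\min_Ig\Bigr|\le\frac{(L+1)\ell}{m^2}+2H\ell^{7/5}\le\delta\cdot\operatorname{age}(I),$$
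where $\delta\lesssim(Rm^2)^{-1}+R^{-7/5}\lesssim\epsilon_n$.

Suppose that exactly one of $\tilde{\mathcal S}$ and $\mathcal S_{t-d(t)}$ occurs. Then $g(r)\ge-\delta(t-r)$ throughout $[0,t-d(t)]$, and $g(r)\le\delta(t-r)$ somewhere in this interval. For large $n$, the latter inequality implies $g(r)<b(0)/2$, and hence $r\ge b(0)/(2(L+H))$.

The variable $M$ of Lemma 3, with $d=d(t)$, therefore satisfies $|M|\lesssim\epsilon_n$. Lemma 3 and $|y(t)|\le H$ now give Eq. (7).

Finally, the argument of A.3 applies equally to the barrier formed by the $\tilde b_I$, which is positive at $0$. So the minimal gap to this barrier is almost surely nonzero. The continuity statement follows from Eq. (3) by dominated convergence. ∎

## Appendix C: Lower bounds

The Borsuk–Ulam theorem states that a continuous map from the sphere $\mathbb S^j$ to $\mathbb R^j$ takes equal values at some antipodal pair. Its use against continuous encodings is standard in the theory of nonlinear widths [19].

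### C.1 Nested pulses

Fix a settled pair $(t_0,\mu)$ with $\Delta=\Delta(t_0,\mu)>0$, and put
$$F(\vartheta)=\int_\vartheta^\infty(v-a_-)\rho_{t_0}(v)\,dv.$$
Let $\theta_1\le\dots\le\theta_N$ lie in $J$. After $t_0$, apply $a=\theta_j$ for a duration $\varepsilon^{2j}$, successively for $j=1,\dots,N$. From the end $t_1$ of these pulses onwards, apply $a=a_-$. We claim that, as $\varepsilon\to0$,
$$P(t)-F(\theta_j)\to0\quad\text{uniformly in }\theta\text{ and in }t-t_1\in[\varepsilon^{2j+1},2\varepsilon^{2j+1}].\tag{18}$$
Here $P$ is the version given by Lemma 1.

It suffices to consider a sequence along which $\theta_j\to\vartheta$. The pulses after the $j$th occupy a fraction $O(\varepsilon)$ of any backward window from $t$. The $j$th pulse occupies a fraction $1-O(\varepsilon)$ of the window that reaches back to its start. Since the pair is settled, $w(t,d)\to\vartheta$ for every small fixed $d$.

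Let $M_\varepsilon$ be the infimum of the left side of Eq. (5) over $s\in(0,t]$, and let $M_0$ be the same quantity for $(t_0,\mu)$. Under the coupling (3), the conditioned paths converge in $C^1$. Split the infimum at $s=d$. The part with $s\ge d$ converges to the corresponding part of $M_0$. The part with $s\le d$ is within $Hd^{2/5}$ of $y(t)-w(t,d)$. Letting $\varepsilon\to0$ and then $d\to0$ gives
$$M_\varepsilon\to\min\{M_0,\ y(t_0)-\vartheta\}.$$
The variable $M_0$ has the same sign as $M$ in Lemma 3, so the limit is almost surely nonzero. The survival indicators therefore converge almost surely, and dominated convergence proves Eq. (18).

### C.2 Lower bounds in Theorem 1

(a) Consider a model with finite worst-case error $E$. Take $N=n+2$, and choose $a_-=c_0<\dots<c_N=a_+$ with $F(c_{j-1})-F(c_j)=\Delta/N$.

On the boundary of the box $\prod_j[c_{j-1},c_j]$, the map $\theta\mapsto(u(t_1),z(t_1))\in\mathbb R^{n+1}$ is continuous. By Borsuk–Ulam, two points $\theta,\theta'$ that are opposite with respect to the center of the box have the same image. For some $j$ they satisfy $\{\theta_j,\theta'_j\}=\{c_{j-1},c_j\}$.

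By (M1), the two hazard rates agree after $t_1$. The model densities are bounded by $E+C$. At the times in Eq. (18), both survival probabilities are therefore $\hat S(t_0)+o(1)$, with $\hat S(t_0)>0$. So the two model densities differ by $o(1)$, while the true densities differ by $\Delta/N+o(1)$. Hence $2E\ge\Delta/(n+2)$, and Lemma 4 completes the proof.

(b) Take $N=1$ and compare $\theta_1=a_-$ with $\theta_1=a_+$. By (M2) and the continuity of $\Psi$, the hazard rates stay bounded during the pulse, and the two model densities at the times in Eq. (18) have the same limit. The true densities differ in the limit by $\Delta$. The error is therefore at least $\Delta/2$, and Lemma 4 applies again. ∎

### C.3 Lower bounds in Theorem 2

**A trial.** Put $N=2(n+1)$ and $\delta=|J|/(4N)$, and let $c_i=a_-+|J|/2+i\delta$ for $0\le i\le2N$. A *trial* with parameter $\theta\in[-1,1]^N$ has three parts:

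1. The value $a=a_-$ for a time $8\varepsilon$.
2. A rising staircase of total duration $\varepsilon$. For $j=1,\dots,N$, it visits $c_{2j-2},c_{2j-1},c_{2j}$ for the durations $\frac\varepsilon{6N}(2+\theta_j,\ 2-2\theta_j,\ 2+\theta_j)$.
3. A *probe* with $a=a_-$ for a time $\varepsilon$.

We use $a=a_-$ up to time $1$, followed by consecutive trials within $[1,2]$. Fix all trials before the current one. The constants below do not depend on those trials or on $N$.

Let $X(\theta)\in\mathbb R^{n+1}$ be the state $(u,z)$ at the end of the staircase. The $(n+1)$-skeleton of the cube is $n$-connected, so it admits an odd continuous map from $\mathbb S^{n+1}$ [20, Sec. 5.3]. By Borsuk–Ulam, $X(\theta)=X(-\theta)$ at some point of this skeleton. At least $N/2$ coordinates of that point equal $\pm1$. We compare the two trials $\pm\theta$.

**The true densities differ.** Let $W_\theta(v)$ be the integral of $(a-v)_+$ over the staircase. Then
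$$W_\theta(v)-W_{-\theta}(v)=\frac\varepsilon{3N}\sum_j\theta_j\bigl[(c_{2j-2}-v)_+-2(c_{2j-1}-v)_++(c_{2j}-v)_+\bigr].$$
The brackets are nonoverlapping hat functions of area $\delta^2$. Hence $\int|W_\theta-W_{-\theta}|\,dv\ge c\varepsilon N^{-2}$.

At a time $t$ that lies $s$ units into the probe, put $d=9\varepsilon+s$. Let $w_\theta(s)$ be the largest unweighted backward average of $a$ over lags up to $d$. It differs from $w(t,d)$ by $O(\varepsilon)$. Since the staircase rises, for $v>a_-$ we have
$$v<w_\theta(s)\iff(v-a_-)s<W_\theta(v).\tag{19}$$

The two trials have the same $b(t)$ and the same past before $t-d$. They therefore have the same $\rho_t^d$. Apply Eq. (6), using (G2) to discard paths with $Hd^{2/5}>\varepsilon^{1/3}$. This gives
$$P_\theta(t)-P_{-\theta}(t)=D(s)+O(\varepsilon^{1/3}),\qquad D(s)=\int_{w_\theta(s)}^{w_{-\theta}(s)}(v-a_-)\rho_t^d(v)\,dv.\tag{20}$$

By Eq. (19), only values $v\in[c_0,a_+]$ occur in this integral. Staircases occupy at most a fraction $\frac1{10}+\frac19$ of any backward window longer than $d$. Thus $\langle a\rangle_{t,s'}\le a_-+|J|/3$ for $d<s'\le1/4$. For small $\varepsilon$, Lemma 2(b) gives $\rho_t^d\ge c$ on $[c_0,a_+]$.

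On this interval we also have $W_{\pm\theta}(v)\le(v-a_-)\varepsilon$. Equation (19) and Fubini's theorem now yield
$$\int_0^\varepsilon|D(s)|\,ds\ge c\int|W_\theta-W_{-\theta}|\,dv\ge c\,\varepsilon N^{-2}.\tag{21}$$

**The model densities nearly agree.** During the probe the two hazard rates coincide. Suppose that, for both signs, $\hat S\ge c$ and $\hat S$ changes by $O(\varepsilon)$ over the trial. The ratio of the two survival probabilities is then $1+O(\varepsilon)$, so
$$\int_{\rm probe}|\hat P_\theta-\hat P_{-\theta}|=O(\varepsilon^2).\tag{22}$$

**The $L^1$ distance.** By Lemma 2(b), $\inf_\mu S(2)>0$. We may assume that the worst-case $L^1$ error is below half this number, so that $\hat S\ge c$ on $[0,2]$.

Take $\varepsilon$ small, depending on $N$. If one sign has $L^1$ error above $\varepsilon$ during the trial, choose that sign. Otherwise Eq. (22) holds, because $P$ is bounded, and Eqs. (20) and (21) show that one sign has error at least $c\varepsilon N^{-2}$. Making this choice in each of the $\lfloor1/(10\varepsilon)\rfloor$ successive trials gives total error at least $cN^{-2}$.

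**The Kolmogorov–Smirnov distance.** Use a single trial with $\varepsilon=\alpha N^{-6}$, where $\alpha>0$ is a small constant. The values $W_\theta(c_{2j})$ do not depend on $\theta$, so both cutoffs pass the levels $c_{2j}$ at the same times. These times delimit $N$ intervals. On each of them $D$ has constant sign, and outside them it vanishes.

By Eqs. (20) and (21), one of these intervals, $I$, satisfies
$$\Bigl|\int_I(P_\theta-P_{-\theta})\Bigr|\ge c\,\varepsilon N^{-3}.$$
Let $E=\sup_\mu\|\hat S-S\|_\infty$. If $E>\varepsilon$, we are done. Otherwise Eq. (22) holds, and so $4E\ge c\varepsilon N^{-3}-C\varepsilon^2\ge c'N^{-9}$. ∎
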